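# Tight Transmission Thresholds for Collision-Free Formation Control Without Proximity Sensing in Single-Hop Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to constant factors, how many wireless transmissions a team needs to reach a planar formation quickly and without collisions. The $n$ agents are single integrators with bounded speed. They share a clock, a coordinate frame, a random seed and a single-hop channel, and they cannot sense one another. Consider a densely packed team and a failure probability between $1/n$ and $1/5$. The optimal time $\Theta(\sqrt n)$ then costs $\Theta(n)$ transmissions on the Wireless Multiple Access Channel (WMAC) with real signals and worst-case fading. With on–off signals, it costs $\Theta(n/\log n)$ transmissions on the ideal WMAC and $\Theta(n\log n)$ under orthogonal access. On both WMACs, the best time with a small constant fraction of these transmissions is $\Theta(n^{2/3})$. On the fading WMAC, three transmissions already achieve this time. The best time below the thresholds is also determined for sparser teams and smaller failure probabilities, including zero.

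## I. Introduction

Teams of mobile agents coordinate over a wireless medium whose resources are scarce. Over-the-air methods save resources by letting all agents broadcast at once and using the superimposed signal [1], [2]. Molinari and Raisch [3] applied this idea to *formation control*. Their agents know their own positions and use three orthogonal transmissions per update, whatever the size of the team. Collision avoidance was left for future work.

Epp, Molinari and Raisch [4] added proximity sensors and potential fields. This prevents collisions, but the team may stop in a local minimum. Their later work on heterogeneous agents [5] again lists collision avoidance as a future topic. A basic question thus remains in the setting of [3], where an agent learns about the others only through the channel: does the saving survive when the agents must not collide?

Related work assumes more information. A planner that knows all positions can reconfigure $n$ discs in a region of side $R\ge\sqrt n$ in time $O(R)$ [6]; see also [7]. With sensing and no communication, random transfers take time $\Theta(\sqrt n)$ in the model of [8]. In oblivious mesh routing [9], paths are fixed in advance, but packets still wait when they meet.

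This paper answers the question for single-hop networks. For a dense team, $n=\Theta(R^2)$, and a failure probability $\delta\in[1/n,1/5]$, the answer is as follows.

| Channel | Transmissions needed for time $O(R)$ |
|---|---|
| WMAC, real signals, worst-case fading | $\Theta(n)$ |
| Ideal WMAC, on–off signals | $\Theta(n/\log n)$ |
| Orthogonal access, on–off signals | $\Theta(n\log n)$ |

The first value is attained by plain frequency division. Interference therefore saves only a constant factor under worst-case fading, and a factor $\Theta(\log^2n)$ on the ideal channel.

Below the first two thresholds, further transmissions do not improve the order of the completion time. For $R\le n\le R^2/2$ and $\delta\in[0,1/5]$, the optimal time has order

$$\Lambda:=R+\frac{(nR^2)^{1/3}}{(1+\delta R^2/n)^{1/6}}. \tag{1}$$

This holds for every budget between $3$ and $cn$ on the fading WMAC, and between $K\log n$ and $cn/\log n$ on the ideal WMAC, where $c$ and $K$ are constants.

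Several tools are borrowed. Routing by rows and columns is classical [10], and travel lanes appear in [7]. The histogram code is coin weighing [11], used for multiple access in [12]. Random colour trials are standard in distributed colouring [13]. The lower bounds draw on area–time counting [14], on the rectangle argument of Babai, Frankl and Simon for set disjointness [15], and on the union bound of sample compression [16].

Section II fixes notation and Section III states the problem. Section IV describes the channels, and Section V the controllers. Their convergence is proved in Section VI. Section VII proves the matching lower bounds, and Section VIII concludes.

## II. Notation

Let $[k]:=\{0,\dots,k-1\}$, and let $\|\cdot\|$ be the Euclidean norm. The letters $c$ and $K$ denote positive absolute constants, which may change between statements. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless stated otherwise. The *density* of a subset of a finite set is its probability under the uniform distribution.

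## III. Problem Description

Let $\mathcal N=\{1,\dots,n\}$ be the set of agents, and let $R$ be an integer with $R\le n\le R^2/2$. The agents move in the unbounded plane according to

$$\dot{\mathbf p}_i(t)=\mathbf u_i(t),\qquad \|\mathbf u_i(t)\|\le1.$$

A configuration is *admissible* if it lies in some axis-parallel square of side $R$ and its points are at least $1$ apart. The initial positions form an arbitrary admissible configuration, and so do the desired displacements $\mathbf d_1,\dots,\mathbf d_n$.

Each agent knows $n$, $R$, the displacements, its label, the time, and its own position in a common frame. It has no sensor that detects other agents. A run *succeeds at time $T$* if, for all $i\ne j$,

$$\|\mathbf p_i(t)-\mathbf p_j(t)\|\ge1\quad\forall t\in[0,T], \tag{2}$$

$$\|(\mathbf p_i(T)-\mathbf d_i)-(\mathbf p_j(T)-\mathbf d_j)\|\le1/8. \tag{3}$$

The proposed controllers reach the formation exactly. The tolerance in (3) makes the lower bounds apply to asymptotic controllers as well.

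## IV. Communication System

### A. Wireless Multiple Access Channel

The network is single-hop: every agent hears all agents. As in [4], this includes itself. At update time $t_k$, each agent $j$ broadcasts a vector $\omega_j(k)$ with $\ell_k$ entries. Each entry occupies one orthogonal transmission, so a protocol uses $\sum_k\ell_k$ transmissions.

**Definition 1 (Channels).**

- *Fading WMAC* [3]. Signals lie in $\mathbb R^{\ell_k}$, and agent $i$ receives $\sum_j\xi_{ij}(k)\omega_j(k)$. The coefficients $\xi_{ij}(k)>0$ are arbitrary and unknown.
- *Ideal WMAC.* Signals lie in $\{0,1\}^{\ell_k}$, and every agent receives $\sum_j\omega_j(k)$.
- *Orthogonal access.* Each transmission carries one bit from one agent to all. The sender may be chosen on the basis of earlier bits.

A *protocol* fixes the times $0\le t_0\le t_1\le\dots$ and the sizes $\ell_k$. An agent's signals and control input are arbitrary functions of its label, its initial position, the time, the signals received so far, and a shared random seed. Agents may communicate while moving.

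Updates are instantaneous. The proposed protocols use $O(\log n)$ updates, so a fixed spacing between updates would not change their time bounds.

**Definition 2.** A protocol is *$\delta$-reliable in time $T$* if the following holds for every admissible initial configuration. With probability at least $1-\delta$ over the seed, the run succeeds at time $T$ for all fading coefficients.

For a given formation, $T_{\rm fad}(C,\delta)$, $T_{\rm id}(C,\delta)$ and $T_{\rm orth}(C,\delta)$ denote the infimum of such $T$ over protocols with at most $C$ transmissions on the respective channel. Throughout, $\delta\in[0,1/5]$.

### B. Communication System Design

The agents first agree on the reference point $\mathbf o$ obtained by rounding down both coordinates of $\mathbf p_1(0)$. Every agent is within $2R$ of $\mathbf o$ in each coordinate.

On the fading WMAC, agent 1 alone broadcasts $[o^x,o^y,1]'$. The receivers divide by the third entry, as in [2], [3]. On the other channels, agent 1 sends both coordinates modulo $4R+1$. These $O(\log n)$ bits determine $\mathbf o$ for every receiver.

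The ideal WMAC also computes histograms cheaply. This is known [11], [12], and a proof is included for completeness.

**Proposition 1.** *Let at most $M$ agents each hold a number in $[M]$, where $M\ge2$. On the ideal WMAC, one update with $O(M/\log M)$ transmissions tells all agents how many hold each number.*

*Proof.* An agent holding $v$ broadcasts column $v$ of a matrix $A\in\{0,1\}^{\ell\times M}$. It suffices that $Az\ne0$ for every nonzero integer vector with $\|z\|_1\le2M$.

Choose $A$ uniformly at random. If $z$ has $t$ nonzero entries, Erdős's inequality [17] shows that a row is orthogonal to $z$ with probability at most $2^{-t}\binom t{\lfloor t/2\rfloor}\le\min(1/2,t^{-1/2})$. There are at most $16^M$ vectors $z$, and at most $(5M^2)^{\sqrt M}$ of them have $t\le\sqrt M$. The matrix is therefore unsuitable with probability at most

$$(5M^2)^{\sqrt M}2^{-\ell}+16^MM^{-\ell/4}.$$

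This is below $1$ for $\ell=\lceil KM/\log M\rceil$. ∎

## V. Proposed Solution

### A. Grid and moves

Each agent first moves at constant velocity to $\mathbf o+4(\mathbf p_i(0)-\mathbf o)$, in time $9R$. During this dilation all distances grow, and they end up at least $4$. In two further time units, the agent moves to a nearest point of $\mathbf o+2\mathbb Z^2$. Distances remain at least $4-2\sqrt2>1$.

From now on, *grid point* $(x,y)$ means $\mathbf o+2[x,y]'$. The agents stand on distinct grid points $\mathbf z_i$ of $\mathcal B:=\{-4R,\dots,4R\}^2$, a box with $G:=8R+1$ points per side.

The same construction, applied to the positions $\mathbf o+\mathbf d_i-\mathbf d_1$, gives distinct goal points $\mathbf g_i\in\mathcal B$. Once the agents stand on these points, they execute the construction backwards and reach the formation. It remains to bring each agent from $\mathbf z_i$ to $\mathbf g_i$.

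In a *row move of range $W$*, every agent has an origin $(x,y)$ and a target $(x',y)$ with $|x'-x|\le W$. At unit speed, it goes up by $1$, left by $2W$, right by $2(W+x'-x)$ and down by $1$, all in physical units. It then waits until $6W+2$ time units have elapsed. *Column moves* are defined by exchanging the axes.

**Observation 1.** *A move with distinct origins and distinct targets is collision-free.*

In a row move, agents of different rows stay in strips that are $1$ apart. Two agents of the same row move rigidly until one of them starts to descend. Their horizontal offset is then a nonzero even integer, so its magnitude stays at least $1$ during the descent. Afterwards, the other agent is either $1$ higher or on the vertical line through its own target.

**Observation 2.** *Let origins be distinct and targets be distinct. Let each agent hold an integer colour, such that agents sharing an origin row or a target row have different colours. If all coordinates and colours are $O(W)$, the agents can reach their targets safely in time $O(W)$.*

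Each agent moves along its row to the column given by its colour, then to its target row, and then to its target. Observation 1 applies to all three moves.

In particular, the agents can execute any commonly known injection $f$ between subsets of $\{-W,\dots,W\}^2$ in time $O(W)$. For each $z$ in the domain, join the row of $z$ to the row of $f(z)$ by an edge. The resulting bipartite multigraph has degree at most $2W+1$. By König's theorem, it has a proper edge colouring with that many colours. The agents need not know which points are occupied.

### B. Blind controller

This controller uses no communication beyond the agreement on $\mathbf o$. Set $L:=1+\lfloor R\sqrt{\delta/n}\rfloor$. Let $W$ be the least multiple of $L$ with

$$W\ge G,\qquad W^3\ge nG^2/L, \tag{4}$$

and let $a:=\lceil G^2/(WL)\rceil$. The seed selects a uniformly random injection $\sigma:\mathcal B\to[a]\times[W]\times[L]$. Agent $i$ computes integers

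$$(\alpha,x,y)=\sigma(\mathbf z_i),\qquad i-1=\beta WL+x'L+y',\qquad \kappa=a\beta+\alpha,$$

where $x'\in[W]$ and $y'\in[L]$. Thus each combination of a group $\alpha$ of start points and a group $\beta$ of labels has its own horizontal band $\kappa$. The agent proceeds as follows.

1. It goes to $(2(x-W),\,2(L\alpha+y))$, using Observation 2.
2. It makes a column move to row $2(L\kappa+y)$.
3. It takes part in rounds $1,\dots,2W/L-1$. Each round consists of a row move and a column move, both of range $4L$. Let $r_i:=W/L+\lfloor x'/L\rfloor-\lfloor x/L\rfloor$.
   - In each round before $r_i$, the agent advances $2L$ columns to the right.
   - In round $r_i$, it moves to column $2x'+1$ and then to row $2(L\kappa+y')+1$.
   - In later rounds, its targets equal its origins.
4. It makes a column move to row $2(L\beta+y')+1$.
5. It goes to $\mathbf g_i$, using Observation 2.

### C. Negotiating controller

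This controller obtains $O(R)$ colours by communication and then applies Observation 2 once.

On the fading WMAC, each agent sends its position and the value $1$ in three transmissions of its own. Under orthogonal access, each agent sends the $O(\log n)$ bits of $\mathbf z_i$. In both cases, the map $\mathbf z_i\mapsto\mathbf g_i$ becomes commonly known.

On the ideal WMAC, the agents run rounds $r=0,\dots,r^*-1$, where $r^*:=\lceil\frac14\log_2n\rceil$. Put $G_r:=2^{-r}G$, $n_r:=2^{-r}n$ and $M_r:=\lceil48n_r\rceil$. Round $r$ has three steps.

1. Every uncoloured agent draws a random colour from a fresh palette of size $\lceil48G_r\rceil$.
2. It hashes the pairs (start row, colour) and (goal row, colour) to two numbers in $[M_r]$. The seed provides two fresh, independent, uniformly random functions for this purpose.
3. Both histograms are computed by Proposition 1. An agent keeps its colour if both of its numbers have count $1$.

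The agents still uncoloured then disclose their labels and start rows, written as strings of $O(\log n)$ bits. This is done bit by bit: for each occupied prefix, one transmission counts the strings that continue with $0$ and one counts those that continue with $1$. These agents are coloured greedily from a last palette of size $2G$.

## VI. Convergence

**Theorem 1.** *In the setting of Sections III and IV, the following holds for every admissible formation.*

*(i) $T_{\rm fad}(3,\delta)=O(\Lambda)$. If $C\ge K\log n$, then $T_{\rm id}(C,\delta)$ and $T_{\rm orth}(C,\delta)$ are also $O(\Lambda)$.*

*(ii) $T_{\rm fad}(3n,0)=O(R)$. If $C\ge Kn\log n$, then $T_{\rm orth}(C,0)=O(R)$. If $C\ge Kn/\log n$ and $\delta\ge1/n$, then $T_{\rm id}(C,\delta)=O(R)$.*

The first two claims of (ii) follow directly from Section V-C. The remaining claims follow from the next two propositions.

**Proposition 2.** *The blind controller takes time $O(\Lambda)$ and is collision-free with probability at least $1-\delta$.*

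*Proof.* By (4) and $n\le G^2$,

$$L(\kappa+1)\le L\Big(\frac{G^2}{WL}+1\Big)\Big(\frac n{WL}+1\Big)\le4W.$$

All coordinates are thus $O(W)$, and Steps 1, 2, 4 and 5 take time $O(W)$. Step 3 has fewer than $2W/L$ rounds of duration $O(L)$. In round $r_i$, the agent advances by $2(L+(x'\bmod L)-(x\bmod L))+1$ columns, which is within range. Since $L\le R+1$ and $L^2\ge(1+\delta R^2/n)/2$, we have $W=O(\Lambda)$.

For safety, it suffices that the targets are always distinct. In Steps 1 and 2, the target determines $\mathbf z_i$. In Steps 4 and 5, it determines $i$. In Step 3, the targets fall into three parity classes:

- Before round $r_i$, a target has two even coordinates. In a given round, it determines $\mathbf z_i$.
- From the column move of round $r_i$ onwards, a target has two odd coordinates and determines $i$.
- In the row move of round $r_i$, the target is $(2x'+1,\,2(L\kappa+y))$.

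Only targets of the last class can coincide. Two agents with such a coincidence share $r_i$, $\kappa$, $x'$ and $y$. They therefore share $(\beta,x')$ and $(\alpha,\lfloor x/L\rfloor,y)$.

At most $n(L-1)/2$ pairs of agents share $(\beta,x')$. Each pair shares the triple with probability $(L-1)/(aWL-1)\le(L-1)/R^2$. The total probability is at most $n(L-1)^2/(2R^2)\le\delta$. ∎

**Proposition 3.** *On the ideal WMAC, with probability at least $1-1/n$, the agents obtain $O(R)$ colours as in Observation 2 within $O(n/\log n)$ transmissions.*

*Proof.* For bounded $n$, use the scheme for orthogonal access. Let $n$ be large. Suppose that round $r$ starts with at most $n_r$ uncoloured agents, of which at most $G_r$ are in any start row or goal row. This holds for $r=0$. Proposition 1 then applies, and agents that keep the same colour share neither row.

Let $E$ be the set of uncoloured agents of one row, with $f:=G_r$, or the set of all uncoloured agents, with $f:=n_r$. Reveal colours and numbers agent by agent, starting with the agents outside $E$. Call an agent *unlucky* if one of its numbers repeats the corresponding number of an earlier agent.

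A repetition requires either a repeated pair (row, colour) or a collision of a fresh hash value. Given the past, its probability is at most

$$\frac{2G_r}{48G_r}+\frac{2n_r}{M_r}\le\frac1{12}.$$

By the Chernoff bound, $E$ contains at most $f/6$ unlucky agents, except with probability $e^{-f/36}$.

An agent of $E$ that stays uncoloured is either unlucky or the first holder of a number repeated by an unlucky agent of $E$. Each unlucky agent accounts for at most two first holders. Hence at most $f/2$ agents of $E$ stay uncoloured.

For $r<r^*$, we have $f\ge n^{1/4}$. The supposition therefore persists up to $r=r^*$, except with probability $r^*(2G+1)e^{-n^{1/4}/36}\le1/n$.

Since $M_r\ge n^{3/4}$, the rounds cost $\sum_rO(M_r/\log n)=O(n/\log n)$ transmissions. At most $n^{3/4}$ agents remain, and their disclosure costs $O(n^{3/4}\log n)$. The palettes contain at most $98G+r^*=O(R)$ colours. ∎

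Theorem 1 is proved.

**Observation 3.** *Theorem 1 also holds for double integrators that start at rest, with speed and acceleration at most $1$.*

All velocities above change only at integer times. Traverse each unit interval in two time units, accelerating in the first and braking in the second. All agents use the same reparametrization, so they pass through the same configurations.

## VII. Number of Transmissions

**Theorem 2.** *In the setting of Sections III and IV, there is $c>0$ such that the following holds for every admissible formation and every $\delta\in[0,1/5]$.*

*(i) If $C\le cn$, then $T_{\rm fad}(C,\delta)\ge c\Lambda$.*

*(ii) If $C\le cn/\log n$, then $T_{\rm id}(C,\delta)\ge c\Lambda$.*

*(iii) For every $C$, $T_{\rm orth}(C,\delta)\ge c\,n^{2/3}\,2^{-6C/n}$.*

The proof has three parts. Once the received signals are fixed, a fast protocol contains many pairs of colliding trajectories. Large sets of initial configurations with a product structure cannot avoid these pairs. Finally, few transmissions leave such sets indistinguishable.

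Fix a protocol that is $\delta$-reliable in time $T$. Agents 1 and 2 can start at $[0,0]'$ and $[R,0]'$, in the order that makes $\|(\mathbf p_1-\mathbf d_1)-(\mathbf p_2-\mathbf d_2)\|\ge R$. Hence $2T\ge R-1/8$, which gives

$$T\ge R/3,\qquad \bar T:=T+3R\le10T. \tag{5}$$

This proves the theorem for bounded $n$, so let $n$ be large.

### A. Fast motion creates conflicts

The points of $S_0:=[R]^2$, in physical coordinates, are called *sites*. A *placement* of $I\subseteq\mathcal N$ on $S\subseteq S_0$ is an injection $s:I\to S$. It is identified with the set of pairs $(i,s(i))$.

Let the team start from a uniformly random placement of $\mathcal N$ on $S_0$. By averaging, there is a seed for which at most a fraction $\delta$ of the placements admit a failing run. Fix this seed.

A *plan* on $V\subseteq\mathcal N\times S_0$ consists of a point $\mathbf p^*$ and a curve on $[0,\bar T]$ for each $(i,q)\in V$. The curve has speed at most $1$, starts at $q$, and ends within $1/8$ of $\mathbf p^*+\mathbf d_i$. Two elements of $V$ *conflict* if they have different agents and different sites, and their curves are less than $1$ apart at some time.

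**Observation 4.** *Consider a set of runs in which the received signals are the same and some agent $j$ starts from the same site. There is a plan on $(\mathcal N\setminus\{j\})\times S_0$ such that each of these runs fails if its placement contains a conflict.*

Set $\mathbf p^*:=\mathbf p_j(T)-\mathbf d_j$. Assign to $(i,q)$ the trajectory that $i$ follows from $q$ under these signals, held constant after time $T$. If it ends more than $1/8$ from $\mathbf p^*+\mathbf d_i$, replace it by the segment from $q$ to that point. The segment has length at most $T+2\sqrt2R\le\bar T$. A run that uses a replaced curve violates (3). In any other run, a conflict violates (2).

**Proposition 4.** *Consider a plan on $V$ and an integer $D\ge1$ with $|V|\ge14000\,\bar T^3\sqrt D$. There is a graph $H$ on $V$ whose edges are conflicts, with maximum degree at most $D$ and at least $D|V|/4$ edges.*

*Proof.* Let $H$ be maximal subject to the degree bound, and let $U$ be the set of vertices of degree below $D$. It suffices to show $|U|\le|V|/2$. By maximality, every conflict within $U$ is an edge of $H$. Each element of $U$ thus conflicts with at most $D$ others in $U$.

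Since $|V|\le R^4\le\bar T^4$, we have $\sqrt D\le\bar T$. Divide $[0,\bar T]$ into $h:=\lceil\bar T/\sqrt D\rceil\le2\bar T/\sqrt D$ equal intervals, and call their endpoints *checkpoints*. Tile the plane by half-open square cells of side $1/2$, whose diameter is below $3/4$. The curves stay in $[-\bar T,2\bar T]^2$ and so meet at most $64\bar T^2$ cells.

At a checkpoint, call a cell *site-pure* if all elements of $U$ in it have the same site. Call it *agent-pure* if they all have the same agent, and *mixed* if it is neither. All cells are site-pure at time $0$. All are agent-pure at time $\bar T$, because the endpoints of different agents are at least $3/4$ apart.

A mixed cell contains two elements $(i,q)$ and $(j,q')$ with $i\ne j$ and $q\ne q'$. Every element of the cell, except possibly $(i,q')$ and $(j,q)$, conflicts with one of these two. The cell therefore holds at most $2D+2\le4D$ elements of $U$. In total, at most $h\cdot64\bar T^2\cdot4D$ elements lie in a mixed cell at some checkpoint.

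Every other element lies in a site-pure cell at some checkpoint and in an agent-pure cell at the next. The first cell determines its site and the second determines its agent. Given the checkpoint and the first cell, the speed bound leaves at most $(4\sqrt D+3)^2\le49D$ choices for the second. Hence

$$|U|\le h\cdot64\bar T^2\cdot53D\le7000\,\bar T^3\sqrt D\le|V|/2.\qquad∎$$

### B. Large sets of placements contain conflicts

Two facts about a uniformly random placement $y$ of $I$ on $S$, with $|S|\ge2$, are needed.

**(P1)** For $U\subseteq I\times S$, $\Pr(y\cap U\ne\emptyset)\ge\psi(|U|/|S|)$, where $\psi(\mu):=\mu/(1+2\mu)$.

Indeed, $|y\cap U|$ has mean $\mu=|U|/|S|$ and second moment at most $\mu+2\mu^2$. The Cauchy–Schwarz inequality gives the bound.

**(P2)** Suppose that $\Phi(y)$ changes by at most $b$ whenever $y$ is altered on at most two agents. Then $\Pr(\Phi\le\mathbb E\Phi-\lambda)\le\exp(-\lambda^2/(2|I|b^2))$ for $\lambda>0$.

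This is Azuma's inequality for the martingale that reveals the agents one by one [18]. It holds for random injections between any finite sets.

A *split* consists of partitions $I=I_1\cup I_2$ and $S=S_1\cup S_2$ with $|I_1|=\lfloor|I|/2\rfloor$ and $|S_1|=\lfloor|S|/2\rfloor$. A placement *respects* the split if it consists of a placement $x$ of $I_1$ on $S_1$ and a placement $y$ of $I_2$ on $S_2$. A *rectangle* is a product set $X\times Y$ of such pairs $(x,y)$.

**Proposition 5.** *There are absolute constants $\varepsilon,c_1,m_0>0$ with the following property. Let $m=|I|$ and $N=|S|$ satisfy $m_0\le m\le N$, and consider a plan on $I\times S$ with*

$$\bar T^3\sqrt{1+\delta N/m}\le c_1mN. \tag{6}$$

*Let $\mathcal P$ be a set of placements of $I$ on $S$ with density at least $e^{-\varepsilon m}$. Suppose that, for every split, the members of $\mathcal P$ that respect it form a disjoint union of at most $e^{\varepsilon m}$ rectangles. Then the fraction of $\mathcal P$ that contains a conflict is strictly greater than $1.3\,\delta$.*

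*Proof.* Put

$$D:=1+\lfloor7680\,\delta N/m\rfloor,\qquad u:=\lceil Dm/768\rceil,\qquad\varphi:=\psi(u/N).$$

For large $m_0$, we have $D\le N$ and $10\delta N\le u\le3N$. Consequently $\varphi\ge2\delta$ and $\varphi\ge u/(7N)>0$. For small $c_1$, Proposition 4 gives a graph $H$ of degree at most $D$ with at least $DmN/4$ edges.

Call an event or a set *negligible* if its probability or density is at most $e^{-4\varepsilon m}$. Each use of (P2) below gives a bound $e^{-cm}$ with $c$ absolute. Choose $\varepsilon$ so small, and then $m_0$ so large, that the resulting events are negligible.

*Step 1: most splits are good.* Call a split *good* if at least $DmN/64$ edges of $H$ cross between $V_1:=I_1\times S_1$ and $V_2:=I_2\times S_2$. The ends of an edge have different agents and different sites, so the edge crosses a uniformly random split with probability at least $1/8$. The mean number of crossing edges is thus at least $DmN/32$.

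Exchanging two agents changes this number by at most $2ND$, and exchanging two sites changes it by at most $2mD$. Generate the split from random orderings of $I$ and $S$. Apply (P2) with $\lambda=DmN/128$, first to the conditional mean given the ordering of $I$, and then to the ordering of $S$. This shows that a split fails to be good with negligible probability.

*Step 2: large rectangles contain conflicts.* Fix a good split and a rectangle $X\times Y$ of density at least $e^{-3\varepsilon m}$ among the placements that respect it. Both $X$ and $Y$ have at least this density. A negligible set therefore covers at most a tenth of either.

Let $\Gamma(x)\subseteq V_2$ be the set of $H$-neighbours in $V_2$ of the elements of $x$. Let $X'$ consist of those $x\in X$ for which less than a fraction $0.81\varphi$ of $Y$ meets $\Gamma(x)$. We claim that $X'$ is negligible. Suppose that it is not.

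Take any $U\subseteq V_2$ with $|U|\le mN/128$. At least $DmN/128$ crossing edges avoid $U$. Let $x$ be a uniformly random placement of $I_1$ on $S_1$. By (P1), a vertex of $V_2$ with $g\le D\le N$ crossing edges lies in $\Gamma(x)$ with probability at least $g/(3N)$. Hence

$$\mathbb E|\Gamma(x)\setminus U|\ge Dm/384.$$

By (P2) with $b=2D$, the event $|\Gamma(x)\setminus U|<Dm/768$ is negligible. Some $x\in X'$ thus has $|\Gamma(x)\setminus U|\ge u$.

Apply this $k:=\lceil mN/(128u)\rceil$ times, each time with $U$ the union of the sets chosen so far. This gives $x_1,\dots,x_k\in X'$ and disjoint sets $U_l\subseteq\Gamma(x_l)$ of size $u$.

By (P1), a uniformly random placement $y$ of $I_2$ on $S_2$ meets on average at least $k\varphi\ge m/896$ of these sets. By (P2) with $b=2$, it meets fewer than $0.9k\varphi$ with negligible probability. The average over $y\in Y$ is therefore at least $0.81k\varphi$. Some $U_l$ is then met by a fraction at least $0.81\varphi$ of $Y$, which contradicts $x_l\in X'$.

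So $X'$ is negligible, and a fraction at least $0.9\cdot0.81\varphi$ of $X\times Y$ contains a conflict.

*Step 3: averaging.* Draw a uniform split, and then a uniform placement that respects it. By symmetry, this placement is uniform among all placements. It lies in $\mathcal P$ with probability at least $e^{-\varepsilon m}$.

The probability that the split is not good, or that the placement lies in a rectangle of $\mathcal P$ of density below $e^{-3\varepsilon m}$, is at most

$$e^{-4\varepsilon m}+e^{-2\varepsilon m}\le0.1\,e^{-\varepsilon m}.$$

By Step 2, a fraction at least $0.9^4\varphi>1.3\,\delta$ of $\mathcal P$ contains a conflict. ∎

### C. The three channels

For (i) and (ii), suppose that $T$ is smaller than $c$ times the second term of (1). By (5), it suffices to derive a contradiction. For small $c$, condition (6) then holds whenever $m\ge n/2$ and $R^2/2\le N\le R^2$.

*Proof of (i).* At a given update, call agent $j$ a *pivot* if $\omega_j\notin\operatorname{span}(\omega_1,\dots,\omega_{j-1})$. Update $k$ has at most $\ell_k$ pivots.

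The fading can hide all other agents. Write the sum of their vectors as $\sum_{j\text{ pivot}}\lambda_j\omega_j$. For all receivers $i$, choose

$$\xi_{ij}=\begin{cases}1-\eta\lambda_j&\text{if $j$ is a pivot,}\\ \eta&\text{otherwise.}\end{cases}$$

For small $\eta>0$, all coefficients are positive. Every agent receives exactly the sum of the pivots' vectors. Use this fading in every run.

For a placement $s$, let $J(s)$ consist of all agents that are ever pivots, padded with the smallest other labels to size $C+1$. Put two placements in the same *class* if they have the same set $J$ and agree on it.

Each class has a product form. Fix a member $s$. For $j\notin J$, define a set $S_j$ of sites, using the signals and pivots of the run from $s$. A site belongs to $S_j$ if agent $j$, started there, would always broadcast a vector in the span of that update's pivots with labels below $j$.

Let $s'$ agree with $s$ on $J$. Suppose first that $s'(j)\in S_j$ for all $j\notin J$. Induction over updates and labels shows that both runs have the same pivots and received signals, so $s'$ is in the class. Otherwise, take the first update, and then the least label $j\notin J$, at which the span condition fails. That agent is a pivot for $s'$, so $s'$ is not in the class.

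View the class as a set of placements of $I:=\mathcal N\setminus J$ on $S:=S_0\setminus s(J)$. For every split, its members that respect the split form one rectangle. Moreover, $m\ge n/2$ and $N\ge R^2/2$.

Given the sites of the agents in a fixed set $J$, the remaining placement is uniform. Classes of density below $e^{-\varepsilon m}$ thus have total probability at most

$$\binom n{C+1}e^{-\varepsilon n/2}\le0.1,$$

provided that $c$ is small. Observation 4 and Proposition 5 apply to every other class. The fraction of failing placements therefore exceeds $0.9\cdot1.3\,\delta\ge\delta$, which contradicts the choice of the seed. ∎

*Proof of (ii).* Fix the site of agent 1. Let $I$ and $S$ consist of the other agents and the other sites, so that $m=n-1$. Put two placements in the same class if they produce the same received sequence. For small $c$, there are at most $(n+1)^C\le e^{\varepsilon m/2}$ classes. Those of density below $e^{-\varepsilon m}$ have total probability at most $0.1$.

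Fix a class and a split. Under the fixed received sequence, each agent's signals depend only on its own site. Subdivide the placements of the class that respect the split according to the sequence of partial sums contributed by $I_1$.

A pair $(x,y)$ belongs to a given part exactly when $x$ produces these partial sums and $y$ produces the remainders. The "if" direction follows by induction over the updates. Each of the at most $(n+1)^C$ parts is thus a rectangle. Observation 4 and Proposition 5 now give the same contradiction as in (i). ∎

*Proof of (iii).* Put $b:=C/n$, $m:=\lfloor10^{-5}\,2^{-8b}n\rfloor$ and $M:=100m$. If $m<40$, then $n^{2/3}2^{-6b}$ is bounded and (5) suffices. Let $m\ge40$.

Given the transmitted bit sequence, let $S_i$ be the set of sites from which agent $i$ would send its part of that sequence. A placement produces the sequence exactly when $s(i)\in S_i$ for all $i$. Call $i$ *free* if $S_i$ contains at least $101M$ sites that no other agent occupies.

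Given the other agents' sites, $s(i)$ is uniform on at least $n$ sites. The whole sequence is then determined by the bits of agent $i$, whose possible strings form a prefix-free set. At most $2^{8b}$ of these strings have length at most $8b$. The probability that $i$ sends at most $8b$ bits and is not free is therefore at most $2^{8b}\cdot101M/n\le1/8$.

At most $n/8$ agents send more than $8b$ bits. On average, at most $n/4$ agents are thus not free. By averaging and Markov's inequality, some fixed set $F$ of $2m$ agents contains at least $m$ free agents with probability at least $1/2$.

Condition on the bit sequence and on the sites of the agents outside $F$. With probability at least $1/2$, at least $m$ agents $i\in F$ have $101M$ or more sites of $S_i$ still available. Let $I$ be the first $m$ of them, and condition also on the sites of $F\setminus I$.

Each $i\in I$ retains at least $100M$ sites. Cut these into pieces of size between $M$ and $1.01M$, and condition on the piece $A_i$ that contains $s(i)$. The placement of $I$ is now uniform among the injections with $s(i)\in A_i$.

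Take the plan of Observation 4 on $V:=\{(i,q):i\in I,\ q\in A_i\}$, and suppose that $\bar T^3\le cm^2$ for a small $c$. Proposition 4 with $D=4000\le M$ gives a graph $H$ with $\lambda M^2$ edges, where $\lambda\ge10$. Let $Z$ count the edges contained in $s$.

Given the sites of any other agents, an agent takes a specified site with probability at most $1/(0.99M)$. A specified site of $A_i$ is thus occupied by another agent with probability at most $1/99$. Hence agent $i$ takes it with probability at least $(98/99)/(1.01M)\ge0.98/M$. The same holds when one other agent is fixed at a different site.

For the second moment, count pairs of edges that share two, one or no vertices. This gives

$$\mathbb EZ\ge0.96\lambda,\qquad\mathbb EZ^2\le1.05\,(3\lambda+\lambda^2).$$

So $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2>1/2$. The overall failure probability then exceeds $1/4>\delta$, a contradiction. Hence $\bar T^3>cm^2$, and (5) gives the claim. ∎

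Theorem 2 is proved. Together with Theorem 1, it yields (1) and the table of Section I.

**Corollary 1.** *Fix $\theta>3/2$ and a sufficiently large constant $A$. Let $R^\theta\le n\le R^2/2$ and $1/n\le\delta\le1/5$. For all large $n$, the least number of transmissions that permits time $AR$ is $\Theta(n)$ on the fading WMAC, $\Theta(n/\log n)$ on the ideal WMAC, and $\Theta(n\log n)$ under orthogonal access. The last lower bound has a constant that depends on $\theta$.*

*Proof.* Theorem 1(ii) gives the upper bounds. Since $1+\delta R^2/n\le R^2/n$, we have $\Lambda\ge n^{1/2}R^{1/3}\ge n^{2/3}$. Moreover, $n^{2/3}/R\ge n^{2/3-1/\theta}$, which is a positive power of $n$. Theorem 2 now gives the lower bounds. ∎

## VIII. Conclusion

For dense single-hop teams without proximity sensors, collision avoidance forces a choice between few transmissions and optimal speed. On the fading WMAC, three transmissions guarantee an exact, collision-free formation in time $\Theta(n^{2/3})$, and no sublinear budget improves this order. At the optimal time $\Theta(\sqrt n)$, interference saves a constant factor under worst-case fading. On the ideal on–off channel, with failure probability between $1/n$ and $1/5$, it saves a factor $\Theta(\log^2n)$.

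The constants have not been optimized. The thresholds for independent random fading and for multi-hop networks with spatial reuse are not determined here. It also remains open whether $O(n/\log n)$ transmissions give optimal time on the ideal WMAC when no failure is allowed.
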